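# Finding Stationary Points in Parallel: Round–Query Tradeoffs and the Power of Randomization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ rounds of one query each. In fixed dimension $d$, gradient-flow trapping uses logarithmically many rounds and $O(\varepsilon^{-(d-1)})$ queries. We study the regime between these extremes for unconstrained objectives with a Lipschitz gradient and a bounded initial gap. The dimension $d\ge3$ is fixed, each round contains $q$ queries, and $\varrho:=q^{1/(d-1)}$.

Deterministically, $\widetilde O(1+\varepsilon^{-2}/\varrho^{2})$ rounds suffice, and we prove that $\Omega(\varepsilon^{-2+16/(d-1)}/\varrho^{2})$ are necessary. Up to logarithms, this determines the deterministic tradeoff within a factor $\varepsilon^{-8}$ in the batch size, whatever the dimension.

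With randomization, we show that the round complexity is $\widetilde\Theta(\varepsilon^{-1}/\varrho)$ whenever $\varepsilon^{-3/5}\le\varrho\le\varepsilon^{-1}$. For smaller batches we give upper and lower bounds that do not match. Consequently, randomization reduces the number of rounds at most quadratically, up to logarithms, and the exponent two is approached as $d$ grows. In contrast, randomization is known to give sequential algorithms no polynomial advantage once $d\ge6$.

## 1 Introduction

For a smooth nonconvex objective $f$, the usual goal is a point with $\|\nabla f\|\le\varepsilon$. When many evaluations can run simultaneously, the running time is governed by the number of adaptive rounds. This parallel oracle model goes back to Nemirovski [Nem94].

In fixed dimension, its two extremes are largely understood. Gradient descent uses $O(\varepsilon^{-2})$ sequential queries. This is optimal for $d\ge7$ [ZLS26], and optimal up to logarithms for $d\ge6$ [OPW27]. The trapping method of Bubeck and Mikulincer [BM20] and Hollender and Zampetakis [HZ23] uses $O(\log(1/\varepsilon))$ rounds and, on $\mathbb R^d$, $O(\varepsilon^{-(d-1)})$ queries. Zhou, Han, Takeda and Sugiyama [ZHTS25] studied constant and logarithmic numbers of rounds. They also showed that polynomial batches do not accelerate gradient descent when $d$ is a sufficiently large polynomial in $1/\varepsilon$.

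Zhou, Sugiyama and Suzuki [ZSS26] joined the two approaches in a trapping-or-descent framework, in which inspecting a boundary yields either a lower point or a trap. Enlarging that boundary to fit the batch size suggests a tradeoff over the whole range. We know of no comparable lower bound for polynomially many rounds in fixed dimension, although such tradeoffs are known for discrete local search on grids [BL22].

**Question 1 (Adaptivity).** How many rounds are needed when each round contains $q$ queries?

The first question of [ZSS26] asks when randomization helps. For sequential value-and-gradient algorithms on $\mathbb R^d$, Ou, Paudice and Wang [OPW27] proved a polynomial advantage in dimensions three to five and ruled it out for $d\ge6$. With logarithmically many rounds, deterministic trapping is already optimal on the cube up to logarithms [ZHTS25]. One might therefore expect no advantage in between.

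**Question 2 (Randomness).** Can randomization save rounds in dimensions where it cannot save sequential queries?

### 1.1 Our Results

Let $K_{\rm det}$ and $K_{\rm rand}$ be the optimal numbers of rounds, and let $\varrho:=q^{1/(d-1)}$. All results concern unconstrained $C^{1,1}$ objectives with bounded initial gap, in fixed dimension $d\ge3$. The algorithms use only function values, while the lower bounds allow values and gradients.

**Table 1.** Round complexity on $\mathbb R^d$, with logarithms omitted.

| Batch size | Deterministic | Randomized | Source |
|---|---|---|---|
| $\varrho=1$, $d\ge6$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | [OPW27] |
| $1\le\varrho\le\varepsilon^{-3/5}$ | $\varepsilon^{-2+O(1/d)}/\varrho^2$ | at most $\varepsilon^{-2}/\varrho^{8/3}$ | this paper |
| $\varepsilon^{-3/5}\le\varrho\le\varepsilon^{-1}$ | $\varepsilon^{-2+O(1/d)}/\varrho^2$ | $\varepsilon^{-1}/\varrho$ | this paper |
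| $\varrho\ge\varepsilon^{-1}$ | $1$ | $1$ | [HZ23] |

**The deterministic tradeoff (results in Sections 3 and 5).** Trapping or descent, run at the largest radius that one batch can afford, is nearly optimal among deterministic algorithms.

**Theorem 1.1 (see Theorems 3.1 and 5.2).** For every $q\ge1$,
$$\Omega\Big(\varepsilon^{-2}(q\varepsilon^{-8})^{-\frac2{d-1}}\Big)\le K_{\rm det}\le\widetilde O\Big(1+\varepsilon^{-2}q^{-\frac2{d-1}}\Big).$$

The upper bound combines known ideas, and the contribution is the lower bound. It says that $k$ deterministic rounds require batches of size $\Omega(\varepsilon^{-(d-9)}k^{-(d-1)/2})$. It is informative only for $d\ge10$.

**The randomized tradeoff (results in Sections 4 and 5).** Random samples can certify that a sublevel set has small volume. A much larger boundary can then be inspected with the same batch size.

**Theorem 1.2 (see Theorems 4.1 and 5.1).** For every $q\ge1$,
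$$\widetilde\Omega\big(\varepsilon^{-1}/\varrho\big)\le K_{\rm rand}\le\widetilde O\big(1+\varepsilon^{-1}/\varrho+\varepsilon^{-2}/\varrho^{8/3}\big).$$
In particular, $K_{\rm rand}=\widetilde\Theta(\varepsilon^{-1}/\varrho)$ when $\varepsilon^{-3/5}\le\varrho\le\varepsilon^{-1}$.

For smaller batches, Theorem 5.3 adds that $K_{\rm rand}=\Omega(\varepsilon^{-2+5(b+4)\ln d/(d-1)})$ when $q\le\varepsilon^{-b}$. Thus the gain in exponent from any fixed polynomial batch size vanishes as $d$ grows.

**The power of randomization.** Comparing the two theorems answers Question 2.

**Corollary 1.3.** For all $q$ and $d\ge3$, we have $K_{\rm det}=\widetilde O(K_{\rm rand}^2)$. For $q=\lceil\varepsilon^{-3(d-1)/5}\rceil$,
$$K_{\rm rand}=\widetilde\Theta(\varepsilon^{-2/5}),\qquad K_{\rm det}=\Omega\big(\varepsilon^{-\frac45+\frac{16}{d-1}}\big).$$
For $d\ge42$, the two complexities are polynomially separated whenever $q=\lceil\varepsilon^{-b}\rceil$ with $24<b<d-17$.

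**Relation to earlier techniques.** Sampling to shrink a sublevel set is due to Aldous [Ald83], and [OPW27] uses it to bound the number of low grid vertices. Hard instances built around monotone paths go back to [Vav93, BM20]. Our coupling of two paths follows [Aar06, OPW27].

Nested rooms that are masked near old queries appear in the sequential lower bounds of [OPW27]. In our setting, a single batch can be nearly dense in a room at the resolution of its walls. We let each old query cast a shadow from the entrance of the room, which keeps the room star-shaped, and we control shadows of shadows through low-dimensional simplices.

## 2 Preliminaries

Constants may depend on $d$, but not on $q$ or $\varepsilon$. A tilde hides powers of $\log(1/\varepsilon)$, and $\varepsilon$ is sufficiently small. Norms are Euclidean unless indicated, and boxes are axis-parallel.

**Problem and oracle model.** The objective $f:\mathbb R^d\to\mathbb R$ has a $1$-Lipschitz gradient and satisfies $f(0)-\inf f\le1$. In each round, an algorithm chooses at most $q$ points as a Borel function of its seed and earlier answers. It receives the exact values and gradients there. We count its output as one further round with a single query.

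The quantity $K_{\rm det}$ is the least number of rounds in which a deterministic algorithm always outputs a point with $\|\nabla f\|\le\varepsilon$. For $K_{\rm rand}$, the success probability must be at least $2/3$ on every objective, and the bound on rounds must hold for every seed.

**Normalization.** Replacing $f$ by $\varepsilon^{-2}f(\varepsilon\,\cdot)$, we assume that the gap is at most $D:=\varepsilon^{-2}$ and seek a point with $\|\nabla f\|\le1$. We call such a point *stationary*. In lower bounds we allow a $C$-Lipschitz gradient and gap $CD$, since $Cf(\cdot/C)$ then has a $1$-Lipschitz gradient and gap $C^2D$.

**Lemma 2.1 (Rounding).** Suppose $\nabla g$ is $2$-Lipschitz and $u$ lies in a box, possibly lower-dimensional, with sides at most $b$. Then some vertex $v$ of the box satisfies $g\le g(u)+db^2$ on the whole segment $[u,v]$.

*Proof.* Choose $v$ with $\langle\nabla g(u),v-u\rangle\le0$ and apply the quadratic upper bound at $u$. ∎

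## 3 Parallel Trapping or Descent

This section gives a parallel form of the framework of [ZSS26], with bisection as in [BM20]. Both of our algorithms use it.

**Theorem 3.1 (Deterministic upper bound).** A deterministic function-value algorithm finds a stationary point in $\widetilde O(1+D/\varrho^2)$ rounds.

### 3.1 Basins and Hops

Let $m:=\lceil\min\{\varrho,\sqrt D\}\rceil$. A nonadaptive set of $\widetilde O(m^{d-1})$ queries takes $\widetilde O(1)$ rounds. Set
$$r_i:=8m\sqrt{2D}\,2^{-i},\qquad \Delta_i:=\Big(\frac{r_i}{8m}\Big)^2=2D\,4^{-i}.$$
Let $I=O(\log D)$ be the first index with $r_I\le1/(2\sqrt d)$, and let $\eta:=1/(64\sqrt d\,I)$.

**Definition 3.2 (Basin).** A basin is a triple $(g,Q,x)$ with $x\in Q$ and $g>g(x)$ on $\partial Q$. Here $Q$ is a box or $\mathbb R^d$, the function $g-f$ is a known quadratic, and $\nabla g$ is $2$-Lipschitz.

A connected set that meets $Q$, and on which $g\le g(x)$, must lie in $Q$. We use this fact repeatedly.

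**Definition 3.3 (Hop).** Let $y\in Q$ satisfy $g(y)\le g(x)$. A hop of length $H$ selects a cube $P$ centered at $y$ with half-side in $[H,2H]$, and has one of two outcomes.

- **Descent:** it moves to some $y'\in\partial P\cap Q$ with $g(y')\le g(y)-\eta H$.
- **Trap:** it certifies that $g>g(y)-2\eta H$ on $\partial P\cap Q$.

A trap yields the new basin
$$\Big(g+\frac{2\eta}{H}\|\cdot-y\|^2,\ Q\cap P,\ y\Big).\tag{1}$$
We check its smoothness below.

A *full hop* takes half-side $H$. On each facet of $P$, it queries the points in $Q$ of a grid with mesh at most $\sqrt{\eta H/d}$. It descends if it can, and otherwise declares a trap.

To see that this is correct, suppose $u\in\partial P\cap Q$ has $g(u)\le g(y)-2\eta H$. Lemma 2.1 gives a segment from $u$ to a grid point on which $g\le g(y)-\eta H$. That grid point lies in $Q$, so the hop descends. For $H\le m^2$, a full hop uses $\widetilde O(m^{d-1})$ queries.

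### 3.2 The Framework and Its Analysis

**Algorithm 1.** Start from $(f,\mathbb R^d,0)$. For $i=0,\dots,I-1$, perform the following phase, and finally return $x$.

1. If $i>0$, query a grid of mesh at most $\sqrt{\Delta_i/(2d)}$ on each of the $d$ central cross-sections of $Q$. Replace $x$ by the best of $x$ and these points.
2. Descend from $x$ within $Q$ until $g$ has decreased by $\Delta_i$ or a hop finds a trap. Every hop must have $\min\{1,r_i/8\}\le H\le r_i/8$.
3. After a trap, pass to the basin (1). Otherwise, let $x$ be the new point, and replace $Q$ by the one of its $2^d$ sub-boxes containing $x$.

**Correctness.** Each phase adds at most one quadratic. Since $H\ge1/(16\sqrt d)$, its Hessian has norm $4\eta/H\le1/I$. Hence $\nabla g$ remains $2$-Lipschitz. On $P$, the added gradient has norm at most $8\sqrt d\,\eta=1/(8I)$. Hence $\|\nabla g-\nabla f\|\le1/8$ on the current box.

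We claim that phase $i$ ends with a basin whose sides are at most $r_{i+1}$. After a trap, this follows from $4H\le r_i/2$. Phase $0$ must end in a trap, because $\Delta_0$ exceeds the gap. In later phases, Lemma 2.1 shows that $g\ge g(x)-\Delta_i/2$ on the cross-sections after Step 1. A decrease of $\Delta_i$ therefore makes the selected sub-box a basin.

The final box contains an interior minimizer of $g$. Thus $\|\nabla f(x)\|\le1/8+\sqrt d\,r_I<1$.

*Proof of Theorem 3.1.* Step 1 uses $O(m^{d-1})$ queries. Implement Step 2 by full hops of length $H=\min\{m^2,r_i/8\}$. There are at most $1+\Delta_i/(\eta H)$ hops. If $r_i/8\le m^2$, then $\Delta_i\le H$. In either case the phase takes $\widetilde O(1+\Delta_i/m^2)$ rounds. Summing over phases proves the theorem. ∎

## 4 Randomized Trapping or Descent

We now give a faster implementation of Step 2.

**Theorem 4.1 (Randomized upper bound).** A randomized function-value algorithm always finds a stationary point, and its expected number of rounds is
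$$\widetilde O\big(1+\sqrt D/\varrho+D/\varrho^{8/3}\big).$$

Stopping at three times the expectation gives the same bound for $K_{\rm rand}$.

The algorithm first samples until no sample improves on the current point by a prescribed margin. It then descends recursively. From that moment, few vertices of a coarse lattice are nearly as low as the current point. A hop can therefore scan its boundary coarsely and refine only around those vertices.

### 4.1 Sampling and Sparse Hops

Fix a basin $(g,Q,x)$. Let $M:=\lceil\log_2(2D)\rceil$ and $\zeta:=\eta/(4\sqrt d)$. For $0\le l\le M$, define
$$b_l:=2^{l/2}m,\quad H_l:=mb_l,\quad\tau_l:=db_l^2,\quad U_l:=16M\tau_l,\quad\zeta_l:=\zeta\Big(2-\frac lM\Big).$$
Following the reachability notion of [HZ23], define the *gain*
$$G_l(y,y'):=g(y)-g(y')-\zeta_l\|y-y'\|.$$
The triangle inequality gives $G_l(y,y'')\ge G_l(y,y')+G_l(y',y'')$. Every descending hop has nonnegative gain, because $2\sqrt d\,\zeta_l\le\eta$.

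The routine $\mathsf{Descend}_l(y_0)$ returns either a trap or a point $y\in Q$ with
$$g(y)\le g(y_0)-U_l,\qquad G_l(y_0,y)\ge0.\tag{2}$$
It stops as soon as it finds a trap or $g$ has decreased by $U_l$. For $l=0$, it repeats full hops of length $m^2$.

**Algorithm 2 ($\mathsf{Descend}_l$ for $l\ge1$).**

1. Draw $N_l:=\lceil2^{l/2}\rceil m^{d-1}$ independent uniform points from the ball of radius $2U_l/\zeta$ around the current point $y$. If some sample $y'\in Q$ has $G_l(y,y')\ge\tau_l$, move there and repeat this step.
2. Otherwise, set the anchor $a:=y$ and run $\mathsf{Descend}_{l-1}(a)$.
3. Repeat sparse hops from the resulting point.

A *sparse hop* from $y$ uses the lattice $y+b_l\mathbb Z^d$. Call a lattice point $v\in Q$ *low* if
$$\|v-y\|_\infty\le2H_l\quad\text{and}\quad g(v)\le g(y)-2\eta H_l+\tau_l.$$
The hop draws $j$ uniformly from $\{m,\dots,2m-1\}$ and takes $P$ with half-side $jb_l$. It first queries the lattice points in $\partial P\cap Q$. On each lattice cell of $\partial P$ having a low vertex, it then queries the points in $Q$ of a grid with mesh at most $\sqrt{\eta H_l/d}$. It descends if it finds a decrease of $\eta H_l$, and otherwise declares a trap.

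### 4.2 Proof of Theorem 4.1

**Correctness.** Suppose the recursive call returns a point $y$. By (2), it decreases $g$ by at least $U_l/2$ and has $G_{l-1}(a,y)\ge0$. Since $\zeta_l/\zeta_{l-1}\le1-1/(2M)$,
$$G_l(a,y)\ge\frac{g(a)-g(y)}{2M}\ge4\tau_l.\tag{3}$$
Later hops preserve $G_l(a,y)\ge4\tau_l$. All moves have nonnegative gain, so (2) follows by induction.

Suppose $u\in\partial P\cap Q$ satisfies $g(u)\le g(y)-2\eta H_l$. Lemma 2.1 joins $u$ to a vertex of its cell by a segment on which $g\le g(u)+\tau_l$. By (3), this is less than $g(a)\le g(x)$. The vertex therefore lies in $Q$ and is low. The cell is refined, and the argument for full hops shows that a descent is found. Thus a sparse hop is a valid hop of length $H_l$.

**Counting low vertices.** Let $B$ be the sampling ball centered at $a$, and put
$$A:=\{u\in B\cap Q:G_l(a,u)\ge\tau_l\},\qquad p:=\operatorname{vol}A/\operatorname{vol}B.$$
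Set $p:=0$ if Step 2 is not reached. Step 1 is executed at most $16M$ times. An execution whose target set has relative volume $t$ fails with probability $(1-t)^{N_l}$, and $t(1-t)^{N_l}\le1/N_l$. Therefore
$$\mathbb E\,p\le16M/N_l.\tag{4}$$

Consider a sparse hop from $y$. A low point $v$ has $G_l(y,v)\ge-\tau_l$, so $G_l(a,v)\ge3\tau_l$. On the half-ball
$$\{u:\|u-v\|<b_l/2,\ \langle\nabla g(v),u-v\rangle\le0\}$$
we have $G_l(a,u)\ge3\tau_l-b_l^2/4-\zeta b_l\ge\tau_l$. In particular $g<g(a)$ there, so the half-ball lies in $Q$. It also lies in $B$, because $\|y-a\|<U_l/\zeta$ and $\|u-y\|\le U_l$.

These half-balls are disjoint subsets of $A$. Hence the number of low points is $O(p\operatorname{vol}B/b_l^d)=\widetilde O(p\,b_l^d)$.

**Round complexity.** Write $\kappa:=2^{l/2}$, and assume $\kappa\le m^{2/3}$. Each lattice point lies on $\partial P$ with probability at most $1/m$. By (4), the expected number of refined cells in a given hop is
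$$\widetilde O\Big(\frac{b_l^d}{mN_l}\Big)=\widetilde O(\kappa^{d-1}).$$
Each refined cell costs $\widetilde O((b_l^2/H_l)^{(d-1)/2})=\widetilde O(\kappa^{(d-1)/2})$ queries. The expected cost of the hop is therefore
$$\widetilde O\big(m^{d-1}+\kappa^{3(d-1)/2}\big)=\widetilde O(m^{d-1}).$$
There are at most $1+U_l/(\eta H_l)=\widetilde O(\kappa)$ hops, and Step 1 takes $\widetilde O(\kappa)$ rounds. There is only one recursive call. Summing over levels, $\mathsf{Descend}_l$ takes $\widetilde O(2^{l/2})$ expected rounds.

Now consider phase $i$ of Algorithm 1. If $\Delta_i<U_0$, full hops take $\widetilde O(1)$ rounds. Otherwise, choose the largest $l$ with $U_l\le\Delta_i$ and $2^l\le m^{4/3}$. Call $\mathsf{Descend}_l$ at most $\lceil\Delta_i/U_l\rceil$ times. All hop lengths lie between $1$ and $m\sqrt{\Delta_i}=r_i/8$, as required. The expected number of rounds is
$$\widetilde O\Big(\frac{\Delta_i}{2^{l/2}m^2}\Big)=\widetilde O\Big(\frac{\sqrt{\Delta_i}}m+\frac{\Delta_i}{m^{8/3}}\Big).$$
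Summing over phases completes the proof. ∎

## 5 Parallel Lower Bounds in Fixed Dimension

We prove three lower bounds, each valid for all $q\ge1$ and fixed $d\ge3$.

**Theorem 5.1 (Randomized lower bound).** $K_{\rm rand}=\Omega\big(\sqrt D\,(q\log D)^{-1/(d-1)}\big)$.

**Theorem 5.2 (Deterministic lower bound).** $K_{\rm det}=\Omega\big(D^{1-8/(d-1)}/\varrho^2\big)$.

**Theorem 5.3 (Limit on randomized speedup).** $K_{\rm rand}=\Omega\big(D\,(qD^2)^{-5\ln d/(d-1)}\big)$.

The first uses a single random tube. The other two pass the tube through nested rooms. The lemmas of this section are proved in Appendix A.

### 5.1 Descending Tubes

Write points as $y=(x,z)\in\mathbb R^{d-1}\times\mathbb R$, and call $z$ the height. Let $\sigma(t):=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\mu_\omega$ be a smooth, radially nonincreasing mollifier supported in the ball of radius $\omega$. Put $h(x,z):=-16z$.

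Consider a path $\gamma:\mathbb R\to\mathbb R^{d-1}$ and a width $w:\mathbb R\to[1,\infty)$, both $C^{1,1}$, with
$$\|\gamma'\|\le\tfrac12,\qquad|w'|\le1,\qquad\|\gamma''\|+|w''|=O(1/w).\tag{5}$$
Fix an end height $z_*$ such that both are constant on $[z_*-1,z_*+2w(z_*)]$. With $r:=\|x-\gamma(z)\|$, define the following sets:

- the *tube* $\mathcal T:=\{r\le2w\}$;
- the *core* $\{r\le w,\ z\le z_*\}$;
- the *shell* $\{w<r<2w,\ z\le z_*\}$;
- the *tip* $\mathcal T\cap\{z_*\le z\le z_*+2w(z_*)\}$.

Let $\varphi:=\sigma(r/w-1)$ for $z\le z_*$. For $z\ge z_*$, let $\varphi:=\sigma(\|y-(\gamma(z_*),z_*)\|/w(z_*)-1)$. Given an ambient function $E$, set
$$f:=h+\varphi\,(E-h).\tag{6}$$
We write $\partial_r$ for the horizontal derivative pointing away from the path.

**Lemma 5.4 (Tube).** Suppose $\nabla E$ is $O(1)$-Lipschitz and $\|\nabla E\|\ge8$ outside the core. Suppose also that, on the shell and the tip,
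$$0<E-h=O(w^2),\quad\|\nabla(E-h)\|=O(w),\quad\partial_rE\ge0,\quad w^2\|\nabla(E-h)\|\le(E-h)^2.\tag{7}$$
Then $\nabla f$ is $O(1)$-Lipschitz, and every stationary point of $f$ lies in the tip.

**The background.** For large $T$, let $N(x,z):=\max\{\|x\|,|z|\}$ and
$$E_0:=T+16\,N*\mu_1.$$
This function is convex and invariant under rotations about the vertical axis. Its gradient is bounded and $O(1)$-Lipschitz. Convexity gives $\langle\nabla E_0(y),y\rangle\ge16(N(y)-1)$, so $\|\nabla E_0\|\ge8$ when $\|y\|\ge5$. On the cone $\mathcal C_{\rm top}:=\{z\ge\|x\|+2\}$, we have $E_0-h=T+32z$.

Suppose $\gamma=0$ below height $T/5$. Then $E_0$ satisfies (7) at every height $z\le T$ where $w=\sqrt T$. Indeed, below $T/5$ the tube is centered on the axis, and above $T/5$ it lies in $\mathcal C_{\rm top}$.

**Random turns.** A *turn of length $\ell$* starting at height $s$ adds $\ell\,\xi\,\sigma((z-s)/\ell)$ to $\gamma$. Its vector $\xi$ is uniform in $[-\frac1{3\sqrt d},\frac1{3\sqrt d}]^{d-1}$. Different turns occupy nonoverlapping intervals and have independent vectors.

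### 5.2 A Random Tube: Proof of Theorem 5.1

Let $k:=\lfloor c\sqrt D(q\log D)^{-1/(d-1)}\rfloor$ for a small constant $c$. We may assume $k\ge8$. Take $T=D$, $w=\sqrt D$, $E=E_0$ and $z_*=4D/5$. Fill $[D/5,7D/10]$ with $k$ turns of length $\ell=D/(2k)$. Lemma 5.4 applies, and $f$ has gap at most $16D$.

The *index* of a point is the number of turns that start at or below its height. An answer outside the tube is independent of the turns. An answer at a point of index at most $j$ depends only on the first $j$ turns.

Let $t_j$ be the first round containing a query in the tube with index greater than $j$. Suppose an algorithm succeeds with probability $2/3$ in at most $k/4$ rounds. On success, $t_0\le\dots\le t_{k-1}\le k/4$. Hence, for an independent uniform $j\in\{0,\dots,k-2\}$, the event
$$\mathcal B:=\{t_j=t_{j+1}<\infty\}$$
has probability at least $\frac23\cdot\frac34=\frac12$.

Construct a second instance by resampling all turns after the $j$th. Run the algorithm on it with the same seed, and mark its quantities with primes. Given $j$, the seed and the common turns, the two runs are independent and identically distributed. Thus $\mathbb P(\mathcal B\cap\mathcal B')\ge1/4$, and symmetry gives
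$$\mathbb P(\mathcal B',\ t_j'\le t_j)\ge1/8.\tag{8}$$
On this event, the runs make the same queries through round $t_j'$. Some query of the first run therefore lies in the second tube and has index at least $j+2$.

Now condition on the first instance and the seed, which fixes its queries. Below a query of index $n\ge j+2$, there are $n-1-j$ complete resampled turns. A sum of $s$ independent turn vectors has density $O(s^{-(d-1)/2})$. Averaging over $j$ and summing over queries bounds the probability in (8) by
$$qk\cdot\frac Ck\sum_{s=1}^k\Big(\frac w{\ell\sqrt s}\Big)^{d-1}=O\Big(q\Big(\frac k{\sqrt D}\Big)^{d-1}\log k\Big).$$
For small $c$, this contradicts (8). ∎

### 5.3 Nested Rooms with Shadows

A tube of depth $D$ has width $\sqrt D$, which makes it easy to follow. A *room* lowers the ambient function around the tube, so that the tube can become thin again.

**Scales.** Fix $\Lambda\ge1$ and scales $T_0<\dots<T_L$ satisfying
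$$100\Lambda T_l\le T_{l+1}\le T_l^{5/4}.\tag{9}$$
Here $T_0$ is sufficiently large and $L\ge1$ is bounded in terms of $d$. Put $w_l:=\sqrt{T_l}$, and use the background with $T=T_L$.

**The path.** A room of level $l<L$ occupies a height interval $[s,s+T_l]$, divided into ten equal parts.

| Parts | Path | Width |
|---|---|---|
| 1 | vertical | $w_{l+1}$ |
| 2 | vertical | decreases to $w_l$ |
| 3–7 | interior | $w_l$ outside smaller rooms |
| 8 | one turn | $w_l$ |
| 9 | vertical | increases to $w_{l+1}$ |
| 10 | vertical | $w_{l+1}$ |

Widths are interpolated using $\sigma$. At level $0$ the interior is vertical, and the height $s+T_0/2$ is called a *stop*.

At level $l\ge1$, the interior contains $\lfloor T_l/(2(\Lambda+1)T_{l-1})\rfloor$ consecutive blocks, followed by vertical padding. Each block is a turn of length $\Lambda T_{l-1}$, called a *link*, followed by a child room of level $l-1$.

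The top level has $s=0$ and consists only of the interior $[T_L/5,7T_L/10]$. Outside it, the path is vertical with width $w_L$, and $\gamma=0$ below it. The term "room" will refer to levels below $L$.

Condition (9) implies (5). The stops $z_1<\dots<z_k$ satisfy
$$\frac{T_L}{T_0(8\Lambda)^L}\le k\le T_L.\tag{10}$$
Put $z_0:=0$. A room is *born at stage $i$* if its starting height lies in $(z_{i-1},z_i]$.

**The rooms.** Let $R$ be a room of level $l$ starting at height $s$. Define its apex $p_R:=(\gamma(s),s)$, its wall scale $\omega:=w_{l+1}/100$, and the convex sets
$$\mathcal C_R:=p_R+\{\|x\|\le z\},\qquad K_R:=\mathcal C_R+B(0,\omega).$$
The room is given a finite set $X_R$ of points to avoid. If $P$ is its parent, set
$$O_R:=X_R\cup\{\chi_P\ne1\},$$
$$V_R:=\Big\{y\in K_R:\operatorname{dist}\big(\operatorname{conv}(B(p_R,\omega)\cup\{y\}),O_R\big)>2\omega\Big\},\qquad\chi_R:=\mathbf 1_{V_R}*\mu_\omega.$$
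At the top level, $\chi_P:=\mathbf 1_{\mathcal C_{\rm top}}$. Thus $V_R$ is the part of the cone visible from its apex. The support of $\chi_R$ has distance at least $\omega$ from $O_R$.

Let $\theta_R(z)$ equal $1$ below part 10 and decrease to $0$ across that part, using $\sigma$. By the *support of $R$* we mean that of $\theta_R\chi_R$. With $s_P$ the starting height of the parent, define
$$a_R:=T_{l+1}+32(s-s_P)-T_l,\qquad E_i:=E_0-\sum_{R\text{ born by stage }i}a_R\theta_R\chi_R.$$
The coefficient $a_R$ makes $E_i-h=T_l+32(z-s)$ on the floor of $R$.

Let $f_i$ be the function (6) with $E=E_i$ and $z_*=z_i$. It depends only on the turns below $z_i$ and on the sets $X_R$ of rooms born by stage $i$.

### 5.4 Key Properties and Proofs of Theorems 5.2 and 5.3

**Why earlier answers remain valid.** Write $\mathcal T_i:=\mathcal T\cap\{z\ge z_i\}$. The cutoffs $\varphi$ of $f_i$ and $f_k$ agree outside this closed set. Therefore
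$$f_i=f_k\ \text{ near every point outside }\mathcal T_i\text{ and the supports of rooms born after stage }i.\tag{11}$$

**Why the rooms create no stationary points.** The ambient function increases along rays from the apex of a room. It remains to keep the tube out of the shadows.

For $z$ in the interval of $R$, let $S_R(z)$ be the convex hull of $(\gamma(z),z)$, the apex $p_R$, and the apexes of all descendants of $R$ whose intervals contain $z$. Call the construction *clear* if
$$\operatorname{dist}(S_R(z),X_R)>4w_{l+1}$$
for every level $l<L$, every room $R$ of that level, and every such $z$.

**Lemma 5.5 (Validity).** If the construction is clear, then $f_k$ has an $O(1)$-Lipschitz gradient and gap at most $16T_L$. All its stationary points lie in $\mathcal T_k$.

**Why the construction is likely to be clear.** At level $l$, each set $S_R(z)$ has at most $l+2$ vertices. It is therefore thin when $d$ is large, and the link preceding $R$ translates it randomly.

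**Lemma 5.6 (Hitting probabilities).** Let $y$ depend only on the turns below $z_{i-1}$ and on an independent seed. Put $\pi_l:=(w_{l+1}/T_l)^{d-1}$.

1. The probability that $y\in\mathcal T_i$ is $O(\max_l\pi_l)$.
2. If $R$ has level $l$ and is born at stage $i$ or later, then $y$ is within $4w_{l+1}$ of some $S_R(z)$ with probability $O(T_l^{1+(l+1)/2}\pi_l)$.
3. The probability that $y$ lies in the support of some room born at stage $i$ or later is $O(\Lambda^{-(d-1)})$.

In both proofs below, we specify an infinite sequence $\bar T_l$ satisfying (9). Let $L$ be the largest index with $100\Lambda\bar T_{L-1}\le D$, and put $T_l:=\min\{\bar T_l,D\}$ for $l\le L$. Then (9) holds and $T_L\ge D/(100\Lambda)$. If no such $L\ge1$ exists, the claimed bound is $O(1)$ and there is nothing to prove.

*Proof of Theorem 5.2.* Take $\Lambda=1$ and
$$\bar T_l:=\varrho^2D^{\frac8{d-1}(5/4)^l}.$$
For large $D$, this sequence satisfies (9), and $L$ is bounded in terms of $d$. Moreover,
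$$q\pi_l\le D^{-3(5/4)^l}\le D^{-3-3l/4}.\tag{12}$$

Fix a deterministic algorithm with at most $k$ rounds, padded so that its output forms round $k$. In round $i$, let $X_R$ contain all queries made so far, for each room born at stage $i$. Then answer according to $f_i$. The queries of round $i$ depend only on the turns below $z_{i-1}$.

There are at most $qD$ queries, and at most $D/T_l$ rooms of level $l$. Consider the event that the construction is not clear, or that some query of some round $i$ lies in $\mathcal T_i$. By Lemma 5.6 and (12), its probability is
$$O\Big(\sum_{l<L}D^{2+(l+1)/2}\,q\pi_l\Big)=O(D^{-1/2}).$$
Fix turns outside this event.

Every room avoids all earlier queries. By (11), all answers are those of the single function $f_k$. By Lemma 5.5, this function is admissible up to rescaling, and the output is not stationary. Finally, (10) gives $k=\Omega(D/T_0)$, which is the claimed bound. ∎

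*Proof of Theorem 5.3.* Take $X_R=\varnothing$ for every room, and set
$$\Lambda:=(qD^2)^{1/(d-1)},\qquad\bar T_l:=\Lambda^{5(5/4)^l}.$$
The construction is always clear, and the law of $f_k$ does not depend on the algorithm. Also $w_{l+1}/T_l\le T_0^{-3/8}\le\Lambda^{-1}$.

Run a $k$-round algorithm, answering round $i$ by $f_i$. Apply parts 1 and 3 of Lemma 5.6. Except with probability $O(qD\Lambda^{-(d-1)})=O(1/D)$, each query of round $i$ avoids $\mathcal T_i$ and all later rooms. In that case (11) shows that the run is the run on $f_k$, and it fails. Some fixed instance therefore defeats the algorithm with probability greater than $1/3$.

Since $\bar T_{L-1}\le D\le\Lambda^{(d-1)/2}$, we have $L\le1+\log_{5/4}(d/10)$, and hence $L+6\le5\ln d$. Now (10) gives $k=\Omega(D\Lambda^{-L-6})=\Omega(D\Lambda^{-5\ln d})$. ∎

## 6 Conclusions and Future Work

In large fixed dimension, trapping or descent is nearly optimal among deterministic parallel algorithms. Randomization can reduce its number of rounds to roughly the square root. Three gaps remain.

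**The exact deterministic tradeoff.** We have not removed the factor $\varepsilon^{-8}$ in the batch size. Removing it in all dimensions would include the sequential three-dimensional case, which is open [OPW27].

**Small randomized batches.** For $\varrho<\varepsilon^{-3/5}$, our randomized bounds do not match. We do not know whether the speedup $\varrho^{8/3}$ is optimal there.

**Other models.** It would be useful to determine the corresponding tradeoffs on the cube, under higher-order smoothness, and with the gradient-only oracle of [ZSS26].

## Appendix A. Proofs in Section 5

### A.1 Proof of Lemma 5.4

By (5), we have $\|\nabla\varphi\|=O(1/w)$ and, almost everywhere, $\|\nabla^2\varphi\|=O(1/w^2)$. These derivatives vanish outside the shell and the tip. The product rule and (7) show that $\nabla f$ is $O(1)$-Lipschitz.

In the core, $\nabla f=\nabla h$. Outside the core, shell and tip, $\nabla f=\nabla E$. Neither region contains a stationary point.

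Suppose $\|\nabla f\|\le1$ at a point of the shell. There,
$$\partial_rf=\varphi\,\partial_rE+(E-h)\sigma'/w,$$
where $\sigma'$ is evaluated at $r/w-1$. Both terms are nonnegative, so $(E-h)\sigma'/w\le1$. Since $\|\nabla\varphi\|\le4\sigma'/w$ and $\min\{\sigma,1-\sigma\}\le(\sigma')^2$, condition (7) gives
$$(E-h)\|\nabla\varphi\|\le4,\qquad\min\{\varphi,1-\varphi\}\,\|\nabla(E-h)\|\le1.$$
Thus
$$\nabla f=\nabla h+\varphi\nabla(E-h)+(E-h)\nabla\varphi$$
is within distance $5$ of either $\nabla h$ or $\nabla E$. Both have norm at least $8$, a contradiction. ∎

### A.2 Proof of Lemma 5.5

Write $E:=E_k$. We verify the hypotheses of Lemma 5.4.

**Local form, smoothness and gap.** The support of a level-$l$ room has heights in $[s-2\omega,s+T_l]$. Links separate these ranges for siblings. Near the support of a room, every ancestor has $\theta\chi=1$ and $E_0$ is linear.

If $R$ is the deepest room whose support contains $y$, then near $y$,
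$$E-h=T_l+32(z-s)+a_R(1-\theta_R\chi_R).\tag{13}$$
We have $0<a_R\le33w_{l+1}^2$. The first and second derivatives of $\theta_R\chi_R$ are $O(w_{l+1}^{-1})$ and $O(w_{l+1}^{-2})$. Hence $\nabla E$ is $O(1)$-Lipschitz.

Equation (13) gives $E\ge h\ge-16T_L$ on all supports, and $E=E_0\ge0$ elsewhere. Also, $\varphi<1$ only below height $T_L$. Thus $f_k\ge-16T_L$, while $f_k(0)=0$.

**The ambient gradient.** The set $V_R$ is star-shaped about every point of $B(p_R,\omega)$. For each vector $v$, the function
$$t\mapsto\chi_R(p_R+tv)=\int\mathbf 1_{V_R}(p_R+u+tv)\,\mu_\omega(u)\,du$$
is therefore nonincreasing for $t\ge0$.

The ball $B(p_R,w_{l+1}/2)$ lies in the core. A point $y$ of the support outside that ball lies within $2\omega$ of $\mathcal C_R$, so
$$z-s\ge\frac{\|y-p_R\|-2\omega}{\sqrt2}-2\omega\ge\frac12\|y-p_R\|.\tag{14}$$
At such a point, $\theta_R\chi_R$ is nonincreasing in the direction $y-p_R$. By (13) and (14), the unit directional derivative of $E$ is at least $8$. Outside all supports, $E=E_0$. Hence $\|\nabla E\|\ge8$ outside the core.

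**No shadow meets the tube.** Let $\bar\chi_R:=\mathbf 1_{K_R}*\mu_\omega$, which equals $1$ on $\mathcal C_R$. Fix a height $z$. We show, from the largest room containing $z$ to the smallest, that
$$\operatorname{dist}(S_R(z),O_R)>4w_{l+1}.\tag{15}$$
Clearness handles $X_R$, so only $\{\chi_P\ne1\}$ needs attention. For a child of the top level, $S_R(z)$ lies in the convex set $\{(x',z'):\|x'\|\le z'/2,\ z'\ge T_L/5\}$. This set is farther than $4w_L$ from the complement of $\mathcal C_{\rm top}$.

Assume (15) for $R$, and let $y'$ be within $3w_{l+1}$ of $S_R(z)$. Since $S_R(z)$ is convex and contains $p_R$, all of $\operatorname{conv}(B(p_R,\omega)\cup\{y'\})$ is within the same distance. Thus $y'\in V_R$ exactly when $y'\in K_R$. Consequently,
$$\chi_R=\bar\chi_R\quad\text{within distance }\tfrac52w_{l+1}\text{ of }S_R(z).\tag{16}$$

Suppose a child $R'$ contains $z$. Then $S_{R'}(z)\subseteq S_R(z)$ is a convex hull of path points at heights at least $s+T_l/5$. Since $\|\gamma'\|\le1/2$, its $5w_l$-neighborhood lies in $\mathcal C_R$. By (16) and $w_{l+1}\ge10w_l$, we have $\chi_R=1$ on that neighborhood. This proves (15) for $R'$.

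**Conditions on the shell and tip.** By (14), the part of a room's support below its apex lies in the core. If $z$ lies in no room's interval, then $E=E_0$ on the shell, and (7) holds.

Otherwise, let $R$ be the deepest room whose interval contains $z$. By (16), formula (13) holds near the shell and tip at this height, with $\bar\chi_R$ in place of $\chi_R$. There are three cases.

- In part 1, the tube is centered on the axis of $K_R$ and has width $w_{l+1}$. Horizontal slices of $\mathbf 1_{K_R}$ and $\mu_\omega$ are radially nonincreasing, so the same holds for $\bar\chi_R$. Hence $\partial_rE\ge0$.
- In parts 2–9, the tube lies in $\mathcal C_R$ and $w\ge w_l$. Here $E-h=T_l+32(z-s)$.
- In part 10, the tube lies in $\mathcal C_R$ and has width $w_{l+1}$. Here $E$ depends only on $z$.

In every case $\partial_rE\ge0$, $T_l\le E-h=O(w^2)$, and $\|\nabla(E-h)\|=O(w)$. Finally, (9) gives
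$$\frac{w^2\|\nabla(E-h)\|}{(E-h)^2}=O\Big(\frac{w_{l+1}^3}{T_l^2}\Big)=O(T_l^{-1/8}),$$
which is at most $1$ for large $T_0$. Lemma 5.4 completes the proof. ∎

### A.3 Proof of Lemma 5.6

Condition on the seed and on the turns below $z_{i-1}$, so that $y=(x,z)$ is fixed. A later turn of length $\ell$ translates the subsequent path horizontally by $\ell\xi$. After all other turns are fixed, a ball of radius $b$ attached to that part of the path contains $y$ with probability $O((b/\ell)^{d-1})$.

**Part 1.** Assume $z\ge z_i$, and consider the last turn completed at or below $z$. It lies above $z_{i-1}$, since the link of the $i$th level-$0$ room does. It is either the link of a room of some level $l$ or the turn in part 8 of such a room. Its length is at least $T_l/10$, and the width stays at most $w_{l+1}$ until the next turn is completed. The probability that $y\in\mathcal T$ is therefore $O(\pi_l)$.

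**Part 2.** Divide the interval of $R$ into $O(T_l)$ pieces of length at most one, on each of which the rooms containing the height are fixed. Each $S_R(z)$ has dimension at most $l+1$ and diameter at most $2T_l$. Their union is thus covered by
$$O\big(T_l\,(T_l/w_{l+1})^{l+1}\big)=O\big(T_l^{1+(l+1)/2}\big)$$
balls of radius $w_{l+1}$. The link of $R$ translates the whole union, lies above $z_{i-1}$, and has length at least $T_l$. Enlarging the balls by a factor of five and taking a union bound proves the claim.

**Part 3.** At most $L$ rooms have support at the height of $y$. A level-$l$ support lies in a ball of radius $2T_l$ around its apex, and its link has length $\Lambda T_l$. Each such room therefore contains $y$ with probability $O(\Lambda^{-(d-1)})$. ∎
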